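# Recovering a Generating Curve or Surface under Factor-Dependent Elliptical Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal curves and surfaces were proposed as estimates of $f$ in the non-linear factor model $X=f(\lambda)+e$, but they are biased. We recover the generating curve or surface, at a fixed noise level, when the error law is unknown and changes with $\lambda$. We assume that, given $\lambda$, the characteristic function of $e$ depends on its argument only through $r$ unknown quadratic forms. The number of variables must exceed an explicit number $\rho$, which depends only on $r$ and the dimension of $\lambda$.

Suppose the signal lies on a compact curve or surface, and is still determined after any $\rho$ directions are discarded. We prove that the law of $X$ then determines the joint law of signal and error. No moments are needed.

For estimation we take the forms to be diagonal, and $f$ to be a $C^\beta$ map, $\beta\ge2$, that remains an embedding when any $\rho$ coordinates are deleted. The density of $\lambda$ is bounded above and below, and the errors have a bounded conditional moment of some positive order. The surface can then be estimated, away from its boundary, at the rate $(\log\log n/\log n)^\beta$. For surfaces without boundary and large enough class bounds this rate is minimax, and knowing that the errors are independent Gaussians does not improve it. For spherical errors the same upper bound holds in codimension two or more, and for regression graphs, without the deletion condition.

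# Chapter 1. Introduction

Suppose that $p$ laboratories measure each of $n$ specimens. A specimen has an unobserved level $\lambda$, and each laboratory responds to it through its own calibration function. The vector of measurements is
$$X=f(\lambda)+e, \tag{1.1}$$
and we want the curve traced by $f$. If $\lambda$ has dimension $d>1$ we want a surface.

Hastie (1984) proposed the principal curve as an estimate, and showed that it misses the target. For a circle of radius $R$ and errors of variance $\sigma^2$, the self-consistent circle has radius about $R+\sigma^2/(2R)$. More data does not reduce this *model bias*.

Deconvolution removes the bias when the error law is known, and for certain unknown laws. It requires $e$ to be independent of $\lambda$. In practice the size, shape and tails of the errors often change along the curve. Hastie's own assay example lets the variance differ between specimens, and he notes that the relative error variances of the coordinates are seldom known. There is then no convolution to undo.

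We show that the curve can still be recovered, provided the errors have a few elliptical components and there are enough redundant variables. The paper is organized as follows:

- Chapter 2 explains the idea.
- Chapter 3 defines the model and states the results with their assumptions.
- Chapter 4 proves identification and a stability inequality.
- Chapter 5 gives the estimate, a confidence set and the lower bound.
- Chapter 6 contains examples.
- Chapter 7 discusses earlier work and what remains open.

# Chapter 2. Background and Motivation

## 2.1. The linear case.

Write $Y=f(\lambda)$. Suppose that $e$ has finite variance and is spherically symmetric given $Y$. Then the covariance matrices of $X$ and $Y$ differ by a multiple of the identity, however the size of $e$ depends on $Y$. Principal components have no model bias because they use a feature of the distribution that such errors leave alone. We look for a similar feature that is rich enough to determine a curve.

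## 2.2. Errors that only reweight the curve.

Let $\mu$ be the law of $Y$, and put $b(y,\xi)=\mathbf E(\exp(i\xi\cdot e)\mid Y=y)$. The characteristic function of $X$ is
$$\Phi(\xi)=\int e^{i\xi\cdot y}\,b(y,\xi)\,\mu(dy). \tag{2.1}$$
Suppose that $b(y,\xi)$ does not change as $\xi$ runs over some sphere. On that sphere, $\Phi$ is the Fourier transform of a measure *carried by the true curve*. The errors have altered the weights of the points without moving them. We shall see that one sphere of frequencies determines such a measure.

The errors are unknown, so we do not know which spheres to use. It is enough to find, for any two competing models, low dimensional spheres that work for both. These reveal projections of the curve. By shifting the center of the sphere we read off a further coordinate, as the phase of a complex weight.

# Chapter 3. The model and the main results

We state the results here and prove them in Chapters 4 and 5.

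## 3.1. The errors.

**Definition.** The errors *have $r$ components* if there are symmetric matrices $\Psi_1,\dots,\Psi_r$ such that, for almost every $y$, $b(y,\xi)$ depends on $\xi$ only through $\xi'\Psi_1\xi,\dots,\xi'\Psi_r\xi$.

Both $b$ and the matrices are unknown. Since $b$ is even in $\xi$, it is real. The definition includes the following cases.

- Given $Y$, the error is centered and elliptical with scatter matrix $\sum_k a_k(Y)\Psi_k$. The functions $a_k$ are arbitrary, and so is the dependence of the radial law on $Y$.
- $e=\sum_k R_kA_kU_k$, where the $A_k$ are fixed matrices. The $U_k$ are uniform on spheres, and independent of each other and of $(Y,R_1,\dots,R_r)$. The sizes $R_k$ may depend on $Y$ and on each other in any way.

Fix $d,r\ge1$ and put
$$m=2d+1,\qquad q=2r+1,\qquad \rho=2mq^5 .$$
By the *one shape case* we mean the smaller model in which $r=1$ and $\Psi_1$ is positive definite. There we take $\rho=8d+6$ instead.

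## 3.2. Identification.

**Theorem 3.1.** Let $p>\rho$. Consider pairs $(Y,e)$ such that

1. the errors have $r$ components;
2. $Y$ lies in a compact set of $(d+1)$-dimensional Hausdorff measure zero;
3. for every subspace $N$ of codimension at most $\rho$, $Y$ is almost surely a measurable function of its orthogonal projection on $N$.

If two such pairs give the same law for $Y+e$, then they have the same joint law.

The two pairs need not share their matrices or their compact sets. Example 6.3 shows that condition 3 cannot be dropped.

## 3.3. Estimation.

Let $\Lambda$ be a compact connected smooth Riemannian manifold of dimension $d$, possibly with boundary. Fix $\beta\ge2$, $0<\alpha\le1$ and $A\ge1$, and put $\beta'=\lceil\beta\rceil-1$. A map is $C^\beta$ if its derivatives of order $\beta'$ are Hölder with exponent $\beta-\beta'$, in a fixed finite atlas. Let $\mathcal P$ be the class of models (1.1) that satisfy the following conditions.

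- **(A)** $\|f\|_{C^\beta}\le A$, so in particular $|f|\le A$. The factor $\lambda$ has a density between $1/A$ and $A$.
- **(B)** After any $\rho$ coordinates of $f$ are deleted, we still have $|f(\lambda)-f(\lambda')|\ge \operatorname{dist}(\lambda,\lambda')/A$.
- **(C)** The errors have $r$ components with diagonal matrices. In the one shape case the diagonal entries lie in $[1/A,A]$.
- **(D)** $\mathbf E(|e|^\alpha\mid\lambda)\le A$.

Diagonal matrices are the usual assumption of factor analysis, and (B) is a non-linear relative of the row deletion condition of Anderson and Rubin (1956). Condition (D) admits Cauchy errors.

Fix a compact set $\Lambda_0$ in the interior of $\Lambda$, and define the loss
$$L(f,\tilde f)=\sup_{\lambda\in\Lambda_0}\max\{\operatorname{dist}(f(\lambda),\tilde f(\Lambda)),\ \operatorname{dist}(\tilde f(\lambda),f(\Lambda))\}.$$
If $\Lambda$ has no boundary we take $\Lambda_0=\Lambda$, and $L$ is the Hausdorff distance between the images.

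**Theorem 3.2.** Let $p>\rho$. There is an estimate $\hat f$, based on $n$ independent copies of $X$, such that for large $n$
$$\sup_{\mathcal P}\mathbf E\,L(\hat f,f)\le C\Big(\frac{\log\log n}{\log n}\Big)^{\beta}.$$

**Theorem 3.3.** Suppose some smooth map $\Lambda\to\mathbb R^p$ satisfies (B) with some constant. Fix $\sigma>0$ and let $A$ be large enough. Consider only the members of $\mathcal P$ in which $e$ is $N(0,\sigma^2I)$ and independent of $\lambda$. For large $n$, every estimate of $f(\Lambda)$ has expected Hausdorff error at least $c(\log\log n/\log n)^\beta$ at one of them, where $c>0$.

When the errors are spherical, far fewer variables suffice.

**Theorem 3.4.** Replace (C) by the condition that $e$ is spherically symmetric given $\lambda$. Replace (B) and $p>\rho$ by one of the following:

1. $p\ge d+2$, and $f$ itself satisfies the inequality in (B);
2. $p=d+1$, and the first $d$ coordinates of $f$ satisfy it.

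Then the conclusion of Theorem 3.2 holds.

# Chapter 4. Theory

We write $\hat\tau(\xi)=\int e^{i\xi\cdot y}\tau(dy)$. In Sections 4.1 and 4.3, $m$ denotes any dimension that is at least 2. For small $\epsilon$ put
$$k(\epsilon)=\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)} .$$

## 4.1. One sphere of frequencies.

Let $G$ be a real radial fundamental solution of $\Delta+1$ in $\mathbb R^m$. It is locally integrable, and real analytic away from the origin. The first lemma is a quantitative form of Rellich's lemma from scattering theory (see Colton and Kress 1998).

**Lemma 4.1.1.** Let $R\ge1$. Let $\tau$ be a complex measure on the ball $|y|\le R$, of total variation at most $R$, with $|\hat\tau|\le\epsilon$ on the unit sphere. For $5R\le|x|\le6R$ and every integer $k\ge1$,
$$|G*\tau(x)|\le C\{\epsilon(Ck)^k+2^{-k}\},\qquad C=C(m,R).$$
For small $\epsilon$ it follows that $|G*\tau(x)|\le Ce^{-ck(\epsilon)}$.

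**Proof.** The function $y\mapsto G(x-y)$ solves $\Delta h+h=0$ near the ball $|y|\le4R$, and is uniformly bounded there. Separation of variables gives
$$G(x-y)=\sum_{l\ge0}j_l(|y|)H_l(y).$$
Here $H_l$ is a homogeneous harmonic polynomial of degree $l$, and $j_l(s)$ is the Bessel function $s^{-l-m/2+1}J_{l+m/2-1}(s)$ normalized by $j_l(0)=1$. We have $|j_l|\le1$, and $j_l\to1$ locally uniformly as $l\to\infty$.

Apply Parseval's identity on the sphere of radius $4R$, and on a small sphere for the first few $l$. This shows that the $L^2$ norm of $H_l$ on the unit sphere is at most $C(4R)^{-l}$. Hence $|H_l|\le C(1+l)^m4^{-l}$ on the support of $\tau$, and the terms with $l>k$ contribute at most $C2^{-k}$.

The Funk–Hecke formula, with $\sigma$ the uniform law on the unit sphere, is
$$j_l(|y|)H_l(y)=i^{-l}\,m(m+2)\cdots(m+2l-2)\int e^{i\xi\cdot y}H_l(\xi)\,\sigma(d\xi).$$
So the terms with $l\le k$ contribute at most $C\epsilon(Ck)^k$. For the last statement take $k=\lfloor k(\epsilon)/2\rfloor$, for which $(Ck)^k\le\epsilon^{-1/2}$. ∎

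**Lemma 4.1.2.** Let $K\subset\mathbb R^m$ be compact, with $(m-1)$-dimensional Hausdorff measure zero. Then its complement is connected. If $\tau$ is a complex measure on $K$, and $\hat\tau$ vanishes on a sphere centered at the origin, then $\tau=0$.

**Proof.** Take two points off $K$, and project $K$ along the line that joins them. The projection is null in the hyperplane, so an arbitrarily close parallel segment misses $K$. This proves connectedness.

Scale the sphere to radius 1. By Lemma 4.1.1, $G*\tau$ vanishes on a shell. It is analytic off $K$, so it vanishes almost everywhere. Thus $\tau=(\Delta+1)(G*\tau)=0$. ∎

## 4.2. Spherical sections and identification.

Let $D_1,\dots,D_{2r}$ be the matrices of two competing models. Call two vectors *conjugate* if they are orthogonal for the identity and for every $D_k$. Conjugacy to a given vector imposes at most $q$ linear conditions. The *value* of $\xi\ne0$ is
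$$\theta(\xi)=(\xi'D_k\xi/|\xi|^2)_k\in\mathbb R^{2r}.$$
A *section* is a subspace on which the value is constant. Orthogonal vectors within a section are conjugate. If the $\xi_i$ are mutually conjugate unit vectors and the $t_i$ are convex weights, then $\sum\sqrt{t_i}\,\xi_i$ is a unit vector and
$$\theta\Big(\sum\sqrt{t_i}\,\xi_i\Big)=\sum t_i\,\theta(\xi_i). \tag{4.1}$$

The next lemma and its proof are the real form of a construction of quantum codes due to Knill, Laflamme and Viola (2000).

**Lemma 4.2.1.** Every subspace of dimension at least $q^2M$ contains a section of dimension $M$.

**Proof.** Choose $q(M-1)+1$ mutually conjugate unit vectors, one at a time. Tverberg (1966) proved that this many points of $\mathbb R^{q-1}$ can be split into $M$ groups whose convex hulls have a common point. Apply this to the values, and use (4.1) in each group. We get $M$ mutually conjugate unit vectors with the same value. ∎

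One section is not enough. We need sections that cover an open part of a subspace of bounded codimension.

**Lemma 4.2.2.** Let $p>\rho$. For every $a\in\mathbb R^p$ there is a subspace $N$, of codimension at most $\rho$, in which a nonempty open set is covered by $m$-dimensional sections conjugate to $a$. In the one shape case we first choose coordinates so that $D_1=I$.

**Proof.** Work in the space $U$ of vectors conjugate to $a$, and put $M=q^2m$. Let $\Theta$ be the set of values of $M$-dimensional sections of $U$. It is nonempty by Lemma 4.2.1. Choose affinely independent $\theta_0,\dots,\theta_s\in\Theta$ that span its affine hull, so that $s\le q-1$.

Inside the corresponding sections choose, one after another, mutually conjugate $m$-dimensional subspaces $V_0,\dots,V_s$. This is possible because each step has at most $smq\le M-m$ linear conditions.

The affine hull is defined by at most $q-1$ affine equations. Each equation corresponds to a combination of $I,D_1,\dots,D_{2r}$ whose quadratic form vanishes on every $M$-dimensional section of $U$. By Lemma 4.2.1, such a form on $U$ has fewer than $q^2M$ eigenvalues of each sign.

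Let $N_0$ consist of the vectors of $U$ that lie in the kernels of these forms and are conjugate to every $V_l$. Put $N=N_0\oplus V_0\oplus\dots\oplus V_s$. Its codimension is at most
$$q+2(q-1)q^2M+q^2m\le\rho .$$
The forms just described vanish on $N$, so all values on $N$ lie in the affine hull.

Write $\xi\in N$ as $w+\sum z_l$, with $w\in N_0$ and $z_l\in V_l$. If $w=0$ and every $z_l\neq0$, then $\theta(\xi)$ is in the relative interior of the simplex with vertices $\theta_l$. For all nearby $\xi\in N$ we therefore have $\theta(\xi)=\sum t_l\theta_l$ with convex weights. Choose orthonormal $z_{l2},\dots,z_{lm}\in V_l$ orthogonal to $z_l$. By (4.1), $\xi$ and the vectors $\sum_l\sqrt{t_l}\,z_{li}$, $2\le i\le m$, span a section.

In the one shape case $U$ has codimension at most 2. Let $\theta_-\le\theta_+$ be the $m$th smallest and $m$th largest eigenvalues of the form $D_2$ on $U$. If they are equal, their eigenspace is a section of codimension at most $2m$ in $\mathbb R^p$ and of dimension at least $m$. We take it for $N$.

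Otherwise take $N=U$. For $\theta_-<\theta<\theta_+$ the form $D_2-\theta I$ has at least $m$ eigenvalues of each sign. By Witt's theorem, the maximal subspaces on which it vanishes all have the same dimension, which is at least $m$. So every $\xi\in U$ with $\theta_-<\xi'D_2\xi/|\xi|^2<\theta_+$ lies in an $m$-dimensional section. ∎

**Proof of Theorem 3.1.** The hypotheses are invariant under linear changes of coordinates. Let $(\mu,b)$ and $(\tilde\mu,\tilde b)$ describe the two pairs. Fix $a$, take $N$ from Lemma 4.2.2, and for real $\eta$ put
$$\tau_\eta(dy)=e^{i\eta a\cdot y}\{b(y,\eta a)\mu(dy)-\tilde b(y,\eta a)\tilde\mu(dy)\}.$$
Let $V$ be an $m$-dimensional section conjugate to $a$, and let $\xi_0\in V$ be a unit vector. All $2r$ forms are constant on the sphere $\{\eta a+\xi:\xi\in V,\ |\xi|=t\}$. By (2.1), the measure
$$e^{i\eta a\cdot y}\{b(y,\eta a+t\xi_0)\mu(dy)-\tilde b(y,\eta a+t\xi_0)\tilde\mu(dy)\}$$
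has a projection on $V$ whose transform vanishes on the sphere of radius $t$. Since $m-1\ge d+1$, Lemma 4.1.2 shows that this projection is zero.

Letting $t\to0$ gives $\hat\tau_\eta=0$ on $V$. The function $\hat\tau_\eta$ is entire, and such sections cover an open subset of $N$. Hence the projection of $\tau_\eta$ on $N$ is zero for every $\eta$.

Taking $\eta=0$ shows that $\mu$ and $\tilde\mu$ have the same projection on $N$. Next take imaginary parts, divide by $\eta$, and let $\eta\to0$. Since $b$ and $\tilde b$ are real and tend to 1, the measures $(a\cdot y)\mu$ and $(a\cdot y)\tilde\mu$ also have the same projection.

By condition 3, $a\cdot Y$ and $a\cdot\tilde Y$ are functions of the respective projections, and we have just shown that these functions agree almost everywhere. So $a\cdot Y$ and $a\cdot\tilde Y$ have the same law. As $a$ is arbitrary, $\mu=\tilde\mu$.

Finally take $\eta=1$. Condition 3 now gives $b(y,a)=\tilde b(y,a)$ for almost every $y$. Using rational $a$ and continuity, the conditional laws of the errors agree. ∎

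## 4.3. Stability on one sphere.

We now make Lemma 4.1.2 quantitative, for both the position of a surface and the phase of its weight. The modulus of the weight is only measurable, because nothing is assumed about how the errors vary with $\lambda$.

**Theorem 4.3.** Let $m\ge d+2$. Let $(x_n,g_n)$ and $(\tilde x_n,\tilde g_n)$ be maps $\Lambda\to\mathbb R^m\times[-1,1]$, bounded in $C^\beta$. Suppose they converge in $C^1$ to $(x,g)$ and $(\tilde x,\tilde g)$, where $x$ and $\tilde x$ are embeddings. Let $w_n,\tilde w_n$ be measurable functions lying between two positive constants, and suppose that
$$\sup_{|\xi|=1}\Big|\int_\Lambda e^{i\xi\cdot x_n+ig_n}w_n-\int_\Lambda e^{i\xi\cdot\tilde x_n+i\tilde g_n}\tilde w_n\Big|\le\epsilon_n\to0 .$$

(a) The maps $(x,g)$ and $(\tilde x,\tilde g)$ have the same image.

(b) If $\lambda_n$ converges to an interior point, then the distance from $(x_n,g_n)(\lambda_n)$ to the image of $(\tilde x_n,\tilde g_n)$ is $O(k(\epsilon_n)^{-\beta})$.

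We use the following standard propagation of smallness (see Alessandrini et al. 2009). Let $\Omega$ be open and connected, $B_0\subset\Omega$ a ball, and $E\subset\Omega$ compact. There are $C$ and $\gamma\in(0,1)$ such that every solution of $\Delta h+h=0$ in $\Omega$ satisfies
$$\sup_E|h|\le C(\sup_{B_0}|h|)^\gamma(\sup_\Omega|h|)^{1-\gamma}. \tag{4.2}$$

We also need the Cauchy–Kovalevskaya theorem with bounds. Write $D(u,a)\subset\mathbb C^d$ for the polydisc of radius $a$ about $u$.

**Lemma 4.3.1.** Let $P$ range over a bounded set of real polynomials of degree at most $\beta'$ on $\mathbb R^d$, and write $s=z_1-P(u)$. There are constants $a_0\le1\le\kappa$ with the following property. For entire functions $\psi_0,\psi_1$ there is a solution $h(u,z_1)$ of $\Delta h+h=0$ on $\{|u|<1,\ \kappa|s|<a_0\}$ such that
$$|h-\psi_0(u)-s\psi_1(u)|\le(\kappa s/a)^2\sup_{D(u,a)}(|\psi_0|+a|\psi_1|)\qquad\text{whenever }\kappa|s|\le a\le a_0 .$$
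If $\psi_0$ and $\psi_1$ are real on $\mathbb R^d$, then $h$ is real.

**Proof.** Put $h=\sum h_l(u)s^l/l!$ with $h_0=\psi_0$ and $h_1=\psi_1$. The equation becomes
$$(1+\nabla P\cdot\nabla P)h_{l+2}=2\nabla P\cdot\nabla h_{l+1}+(\Delta P)h_{l+1}-\Delta h_l-h_l .$$
Choose $a_0$ so that $|1+\nabla P\cdot\nabla P|\ge1/2$ on $D(u,2a_0)$ for all real $|u|\le1$.

Let $N$ be the supremum in the statement. Fix $l$, and let $N_j$ be the supremum of $|h_j|$ on $D(u,a(1-j/l))$, for $j\le l$. Cauchy's inequalities give
$$N_{j+2}\le C(l/a)N_{j+1}+C(l/a)^2N_j .$$
By induction $N_j\le(C'l/a)^jN$. Hence $|h_l(u)|/l!\le(\kappa/2a)^lN$ for a suitable $\kappa$. The same estimate applies at complex points near $u$, which justifies termwise differentiation. Summing over $l\ge2$ gives the bound. ∎

**Proof of Theorem 4.3.** Let $\tau_n$ be the difference of the two complex measures on $\mathbb R^m$ whose transforms appear in the hypothesis.

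For (a), pass to weak-* limits $w,\tilde w$ of the weights. By Lemma 4.1.2, the image of $e^{ig}w\,d\lambda$ under $x$ equals the image of $e^{i\tilde g}\tilde w\,d\lambda$ under $\tilde x$. The supports therefore agree; call the common support $\Gamma$. The phases agree almost everywhere on $\Gamma$, and so everywhere by continuity.

The complement of $\Gamma$ is connected. Lemma 4.1.1 and (4.2) thus give, for each compact $E$ disjoint from $\Gamma$ and all large $n$,
$$\sup_E|G*\tau_n|\le Ce^{-ck_n},\qquad k_n=k(\epsilon_n). \tag{4.3}$$

Suppose (b) fails. Pass to a subsequence on which $k_n^\beta$ times the distance tends to infinity. We usually drop the index $n$ from now on.

*Step 1: choice of scale.* Translate so that $x_n(\lambda_n)=0$. By invariance of domain, the origin is an interior point of $\Gamma$ for both limiting parametrizations. Use coordinates $(u,z)$ in which $z=0$ is the tangent plane of $\Gamma$ there.

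In a fixed box about the origin, and for large $n$, the two surfaces are graphs $z=F(u)$ and $z=\tilde F(u)$. They carry measures $e^{ig(u)}w(u)\,du$ and $e^{i\tilde g(u)}\tilde w(u)\,du$. The graphs and phases are bounded in $C^\beta$, and the weights lie between positive constants.

All Taylor polynomials below are taken at $u=0$ and have degree $\beta'$. Let $Q$ and $Q_*$ be those of $F-\tilde F$ and $g-\tilde g$. Their coefficients tend to zero, by (a) and the $C^\beta$ bounds. Let $\|Q\|_\delta$ be the largest absolute coefficient of $v\mapsto Q(\delta v)$. Take constants $K,K_*\ge1$, to be specified in Step 4, and let $\delta=\delta_n$ be the unique positive solution of
$$\max\{\|Q\|_\delta/K,\ \|Q_*\|_\delta/K_*\}=\delta^\beta .$$
Then $\delta\to0$. The distance in (b) is at most $|Q(0)|+|Q_*(0)|=O(\delta^\beta)$, so $\delta k_n\to\infty$.

Along a subsequence, and after permuting the $z$ coordinates, one of two cases always holds.

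- *Case I.* The first component $Q_1$ of $Q$ attains the maximum. Put $\pi(v)=Q_1(\delta v)/(K\delta^\beta)$.
- *Case II.* $Q_*$ attains it. Put $\pi(v)=Q_*(\delta v)/(K_*\delta^\beta)$.

In both cases the largest absolute coefficient of $\pi$ is 1. Let $P$ and $P_*$ be the Taylor polynomials of $\tilde F_1$ and $\tilde g$, and put $s=z_1-P(u)$. On the first graph $s=Q_1(u)+O(|u|^\beta)$, and on the second $s=O(|u|^\beta)$. So on both graphs
$$|s|\le CK(\delta+|u|)^\beta . \tag{4.4}$$

*Step 2: the test function.* Fix an integer $J$ with $2J>\beta'+2\beta+d$. For $B\ge1$ put
$$\psi(u)=\pi(u/\delta)\,S(u/\delta)\,e^{-B\,u\cdot u/\delta},\qquad S(v)=\prod_{i=1}^d\Big(\frac{\sin v_i}{v_i}\Big)^{2J}.$$
For complex scalars $v$ we have $|\sin v/v|\le Ce^{|\operatorname{Im}v|}/(1+|v|)$. For real $u$ and $\zeta\in D(u,a)$ we have
$$\operatorname{Re}\zeta\cdot\zeta\ge|u|^2/2-3da^2,\qquad 1+|u|/\delta\le(1+|\zeta|/\delta)e^{\sqrt d\,a/\delta}.$$
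Hence, for $a\le1/B$,
$$\sup_{D(u,a)}|\psi|\le C(1+|u|/\delta)^{\beta'-2J}\exp\{(C_0a-B|u|^2/2)/\delta\},$$
where $C$ and $C_0$ do not depend on $B$, $K$ or $K_*$.

Apply Lemma 4.3.1 with $(\psi_0,\psi_1)=(0,\psi)$ in Case I, and with $(e^{-iP_*}\psi,0)$ in Case II. Regard $h$ as a function on $\mathbb R^m$. Take $a=\delta+\kappa|s|$ and write
$$\omega=(1+|u|/\delta)^{\beta'-2J}\exp\{(C_0\kappa|s|-B|u|^2/2)/\delta\}.$$
Wherever $a\le\min(a_0,1/B)$, we obtain $|h|\le C\omega$ and
$$|h-s\psi|\le Cs^2\delta^{-1}\omega\ \ \text{(Case I)},\qquad |h-e^{-iP_*}\psi|\le Cs^2\delta^{-2}\omega\ \ \text{(Case II)}. \tag{4.5}$$
Since $\beta\ge2$, (4.4) lets us choose $B=B(K)$ so that on both graphs
$$C_0\kappa|s|\le B(\delta^2+|u|^2)/4 . \tag{4.6}$$
For large $n$ it follows that $\omega\le2(1+|u|/\delta)^{\beta'-2J}$ on both graphs.

*Step 3: the integral is very small.* Choose $\varrho>0$ small enough that two things hold in the box $|u|,|z|\le3\varrho$. First, the bounds of Step 2 apply throughout it for large $n$. Second, $\Gamma$ has $|z|<\varrho/2$ there.

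Let $0\le\chi\le1$ be smooth, equal to 1 on the box of size $\varrho$, and supported in the box of size $2\varrho$. Let $E$ be the closed region between these two boxes. Then
$$\int\chi h\,d\tau_n=\int_E(G*\tau_n)(2\nabla\chi\cdot\nabla h+h\Delta\chi).$$
On $\Gamma\cap E$ we have $|u|\ge\varrho$. The graphs converge to $\Gamma$, so by (4.6) we have $|h|\le Ce^{-c/\delta}$ on a fixed neighborhood of $\Gamma\cap E$. Interior estimates give the same bound for $\nabla h$ on a smaller neighborhood. Moreover $G*\tau_n$ is bounded in $L^1(E)$.

On the rest of $E$ we have $|h|+|\nabla h|\le e^{C/\delta}$, and (4.3) applies. Since $1/\delta=o(k_n)$, the two parts together give
$$\int\chi h\,d\tau_n=o(\delta^{\beta+d}). \tag{4.7}$$

*Step 4: the integral is not small.* We compute the same integral on the graphs, substituting $u=\delta v$. The choice of $J$ makes all the resulting integrals in $v$ bounded. The positive constants $c_1,C_1$ below do not depend on $K$, $K_*$ or $B$.

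In Case I, $h$ is real. Taking real parts replaces the weights by $w\cos g$ and $\tilde w\cos\tilde g$, which are still bounded below. The term $\chi Q_1\psi$ is nonnegative, because it contains $\pi^2$. It contributes at least $c_1K\delta^{\beta+d}$ from the region $|v|\le1$. The Taylor remainders and the error in (4.5) then give
$$\operatorname{Re}\int\chi h\,d\tau_n\ge\delta^{\beta+d}\{c_1K-C_1-C_1K^2\delta^{\beta-1}\}.$$

In Case II, the imaginary part equals
$$\int\chi\psi\sin(g-P_*)\,w\,du-\int\chi\psi\sin(\tilde g-P_*)\,\tilde w\,du,$$
up to an error of at most $C_1K^2\delta^{2\beta-2+d}\le C_1K^2\delta^{\beta+d}$. Here $g-P_*=Q_*+O(|u|^\beta)$ and $\tilde g-P_*=O(|u|^\beta)$. Using $|\sin y-y|\le y^2$, we get in the same way
$$\operatorname{Im}\int\chi h\,d\tau_n\ge\delta^{\beta+d}\{c_1K_*-C_1-C_1K^2-C_1K_*^2\delta^\beta\}.$$

Choose $K>C_1/c_1$, and then $K_*>C_1(1+K^2)/c_1$. Both cases contradict (4.7). ∎

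## 4.4. Sections that do not degenerate.

Along a sequence of models, the matrices can degenerate on many scales at once. We need sections that nevertheless converge and keep the surfaces embedded. Again $m=2d+1$. Call a vector *sparse* if it has at most $\rho/2$ nonzero coordinates.

**Lemma 4.4.1.** Let $p>\rho$. Let $\mathcal C$ be a set of unit vectors whose closure contains no sparse vector. Suppose $\mathcal C$ is a countable union of Lipschitz images of bounded subsets of $\mathbb R^{2d}$. Fix a coordinate $j$, and for each $n$ take the $2r$ matrices of two models satisfying (C).

Then along a subsequence there are $p\times m$ matrices $\Xi_n\to\Xi$ such that

- row $j$ of $\Xi_n$ is zero;
- $\Xi_n'D\,\Xi_n$ is a multiple of $I$ for each of the $2r$ matrices $D$ with index $n$;
- $\Xi'v\ne0$ for all $v\in\mathcal C$.

**Proof.** Fix $n$ for the moment. For $i\ne j$, let $c_i\in\mathbb R^{2r}$ list the $i$th diagonal entries of $D_1,\dots,D_{2r}$. With $M=q^2m$, put
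$$\Theta=\bigcap_{|J|\le M}\operatorname{conv}\{c_i:i\notin J\}.$$
Any convex set that contains $c_i$ for more than $qM$ indices meets $\Theta$. To see this, let $I_0$ be those indices. Any $q$ of the sets $\operatorname{conv}\{c_i:i\in I_0\setminus J\}$ have a common point, so by Helly's theorem all of them do. In particular $\Theta$ is nonempty.

Let $s=\dim\Theta$, and let $\theta_0,\dots,\theta_s$ be the vertices of a simplex of largest volume in $\Theta$. Its barycentric coordinates $\gamma_l$ satisfy $|\gamma_l|\le1$ on $\Theta$, since otherwise we could enlarge the simplex. Extend them to affine functions on $\mathbb R^{2r}$. The points that lie off the affine hull of $\Theta$, or have some $|\gamma_l|>1$, form a union of at most $2q$ open half spaces that miss $\Theta$. So at most $2q^2M$ of the $c_i$ are such points. Call their indices exceptional.

By Carathéodory's theorem we can choose successively disjoint index sets $I_{lk}$, for $0\le l\le s$ and $1\le k\le m$, such that $|I_{lk}|\le q$ and $\theta_l$ is a convex combination of $\{c_i:i\in I_{lk}\}$. The definition of $\Theta$ permits this because at most $M$ indices are used in all. Let $E_l$ be the $p\times m$ matrix whose $k$th column holds the square roots of these convex weights.

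Let $N$ be the set of indices other than $j$ that are neither used nor exceptional. It omits at most $2q^2M+M+1\le\rho/2$ indices. Let $A_l$ be diagonal, with entries $\gamma_l(c_i)$ on $N$ and zero elsewhere. On the coordinates in $N$ we have $D_k=\sum_l\theta_{lk}A_l$. For a $p\times m$ matrix $W$ that vanishes outside the rows in $N$ and has $\|W\|\le1/2$, put
$$\Xi_n(W)=W+\sum_lE_l(I-W'A_lW)^{1/2}.$$
The summands occupy disjoint rows, so
$$\Xi_n(W)'D_k\,\Xi_n(W)=W'D_kW+\sum_l\theta_{lk}(I-W'A_lW)=\Big(\sum_l\theta_{lk}\Big)I .$$

The matrices $E_l$ and $A_l$ are bounded uniformly in $n$. Pass to a subsequence on which $N$ and $s$ are fixed and these matrices converge. Let $\Xi(W)$ be the limit map.

We choose $W$ by a version of Whitney's projection argument. For $v\in\mathcal C$, the part $v_N$ of $v$ on the coordinates in $N$ has length at least some $c>0$. Consider the slices $\{W+v_N\zeta'/|v_N|:\zeta\in\mathbb R^m\}$. Along them the derivative of $\Xi(W)'v$ is $|v_N|I+O(\|W\|)$.

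By Fubini's theorem, within a small fixed ball the set $\{W:|\Xi(W)'v|\le\eta\}$ therefore has volume $O(\eta^m)$, uniformly in $v$. Each Lipschitz piece of $\mathcal C$ is covered by $O(\eta^{-2d})$ balls of radius $\eta$. Since $m>2d$, almost every small $W$ has $\Xi(W)'v\ne0$ for all $v\in\mathcal C$. Fix such a $W$.

In the one shape case we use a more economical family. Order the ratios $(D_2)_{ii}/(D_1)_{ii}$ for $i\ne j$. Let $I_-$ and $I_+$ index the $m$ smallest and the $m$ largest, and let $N$ index the rest. Then $N$ omits $2m+1=\rho/2$ indices. Let $\theta\pm\sigma$ be the extreme ratios on $N$, and put $D=D_2-\theta D_1$.

If $\sigma=0$, take $\Xi_n(W)=W$. Otherwise $|D_{ii}|\le A\sigma$ on $N$, and $\pm D_{ii}\ge\sigma/A$ on $I_\pm$. Let the columns of $E_\pm$ be the coordinate vectors of $I_\pm$, multiplied by the bounded factors $(A\sigma/|D_{ii}|)^{1/2}$. Take
$$\Xi_n(W)=W+E_++E_-\big(I+W'DW/(A\sigma)\big)^{1/2}.$$
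In both cases $\Xi_n'D\,\Xi_n=0$. Pass to a subsequence and choose $W$ as before, requiring also that it have rank $m$ and that $D_1$ converge. Finally multiply $\Xi_n$ on the right by $(\Xi_n'D_1\Xi_n)^{-1/2}$, which has an invertible limit. ∎

## 4.5. The stability inequality.

Put $t=(4A)^{-1/\alpha}$. Since $|e^{iy}-1|\le2|y|^\alpha$, conditions (A) and (D) give
$$\tfrac12\le b(y,\xi)\le1\ \text{ for }|\xi|\le t,\qquad |\Phi(\xi)-\Phi(\xi')|\le4A|\xi-\xi'|^\alpha,\qquad t|f|\le\tfrac14 . \tag{4.8}$$

**Theorem 4.5.** In the setting of Theorem 3.2 or Theorem 3.4, there are constants $C$ and $\epsilon_0$ with the following property. If two models in the class have $|\Phi-\tilde\Phi|\le\epsilon\le\epsilon_0$ on the ball $|\xi|\le t$, then
$$L(f,\tilde f)\le C\,k(\epsilon)^{-\beta}.$$

**Proof.** Suppose not. Then there are pairs of models with $\epsilon_n\to0$, and points $\lambda_n\in\Lambda_0$, such that $y_n=f_n(\lambda_n)$ satisfies
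$$d_n:=\operatorname{dist}(y_n,\tilde f_n(\Lambda)),\qquad d_n\,k(\epsilon_n)^\beta\to\infty .$$
We may assume that $\lambda_n$ converges, and that $f_n\to f$ and $\tilde f_n\to\tilde f$ in $C^1$.

*The setting of Theorem 3.2.* The limits satisfy (B). Let $\mathcal C_0$ be the set of unit vectors parallel to a chord or a tangent of $f(\Lambda)$, or of $\tilde f(\Lambda)$. By (B), and because the first derivatives are Lipschitz, $\mathcal C_0$ meets the conditions of Lemma 4.4.1.

Take any $j$ and any $\mathcal C\supset\mathcal C_0$ that meets those conditions. Scale the resulting matrices so that $\|\Xi_n\|\le t/2$, and let $1_j$ be the $j$th coordinate vector. The forms of both models are constant on the set of frequencies
$$\Xi_n\xi+(t/2)1_j,\qquad|\xi|=1 .$$
Put $\Pi_ny=(\Xi_n'y,\ ty_j/2)$, with limit $\Pi$. By (2.1) and (4.8), Theorem 4.3 applies to the maps $\Pi_nf_n$ and $\Pi_n\tilde f_n$. The weights are the densities of $\lambda$ multiplied by the values of $b$ and $\tilde b$ at these frequencies.

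We use the freedom in $j$ and $\mathcal C$ as follows. Let $Z$ be either $y-\tilde f(\Lambda)$ with $y\notin\tilde f(\Lambda)$, or $v+T$ with $T$ a tangent space of $\tilde f(\Lambda)$ and $v$ a unit normal to it. Then $0\notin Z$.

The difference of two distinct points of $Z$ is a chord or a tangent, so by (B) it has more than $\rho$ nonzero coordinates. Hence $Z$ contains at most one sparse vector. Choose $j$ so that this vector, if it exists, has a nonzero $j$th coordinate. Add to $\mathcal C_0$ the directions of the points of $Z$ whose $j$th coordinate is zero. Any further limits of these directions are tangent, so Lemma 4.4.1 still applies. With these choices, $\Pi$ vanishes nowhere on $Z$.

Suppose first that some $y\in f(\Lambda)$ is not in $\tilde f(\Lambda)$. Taking $Z=y-\tilde f(\Lambda)$ gives $\Pi y\notin\Pi\tilde f(\Lambda)$, contrary to Theorem 4.3(a). By symmetry, $f(\Lambda)=\tilde f(\Lambda)$.

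It follows that $d_n\to0$, and that $y=\lim y_n$ is an interior point for both parametrizations. Let $T$ be the tangent space at $y$, and let $z_n$ be a point of $\tilde f_n(\Lambda)$ closest to $y_n$. Along a subsequence, $(y_n-z_n)/d_n$ converges to a unit normal $v$. Take $Z=v+T$.

Theorem 4.3(b) gives points $z_n^*\in\tilde f_n(\Lambda)$ with $\Pi_n(y_n-z_n^*)=o(d_n)$. The maps $\Xi_n'\tilde f_n$ converge in $C^1$ to an embedding, so they are uniformly bi-Lipschitz. Therefore $z_n-z_n^*=O(d_n)$, and along a subsequence $(z_n-z_n^*)/d_n$ converges to some $v^*\in T$. Then $\Pi(v+v^*)=0$, a contradiction.

*The setting of Theorem 3.4.* Here $b$ is constant on the sphere $|\xi|=t$. Take $m=p$, $x_n=tf_n$, $\tilde x_n=t\tilde f_n$, and zero phases. In case 1, Theorem 4.3(b) gives the contradiction directly.

In case 2, note that the proof of Theorem 4.3 used $m\ge d+2$ only twice: to show that the limit $\tau$ of $\tau_n$ is zero, and to show that the complement of $\Gamma$ is connected. Each limiting surface is now a graph, so every point off it is joined to infinity by a vertical ray. This gives the second fact.

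For the first, put $h=G*\tau$. It is continuous, because $|\tau|$ gives mass $O(a^{m-1})$ to balls of radius $a$. By Lemma 4.1.1 it vanishes on the unbounded component of the complement of the two graphs. Each point of their union is the highest or the lowest one on its vertical line, so $h$ also vanishes on both graphs.

The open set $\{h\ne0\}$ is therefore bounded, misses the graphs, and lies in the slab $|z|\le1/4$, where $z$ is the last coordinate. On this set $h_*=h/\cos z$ satisfies $\Delta h_*-2\tan z\,\partial_zh_*=0$, with zero boundary values. The maximum principle gives $h=0$, and so $\tau=0$. ∎

# Chapter 5. Estimation

## 5.1. The estimate and a confidence set.

Let $\mathcal G$ be a subset of the ball $|\xi|\le t$ that comes within $n^{-1/\alpha}$ of all its points and has $O(n^{p/\alpha})$ elements. For a model $P$ in the class, put
$$\Delta_n(P)=\max_{\xi\in\mathcal G}\Big|\frac1n\sum_{l=1}^ne^{i\xi\cdot X_l}-\Phi_P(\xi)\Big| .$$
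Choose a model $\hat P$ that minimizes $\Delta_n$ to within $1/n$, and let $\hat f$ be its surface. The choice can be made measurably, from a countable subfamily whose characteristic functions are dense on $\mathcal G$. No span or bandwidth is involved.

**Proof of Theorems 3.2 and 3.4.** At the true model, Hoeffding's inequality gives
$$\mathbf P(\Delta_n(P)>x)\le4|\mathcal G|e^{-nx^2/4}.$$
Take $x=n^{-1/3}$. Outside an event of probability $o(1/n)$, (4.8) shows that $|\Phi_{\hat P}-\Phi_P|\le n^{-1/4}$ on the whole ball, for large $n$. Theorem 4.5 then bounds the loss. On the exceptional event the loss is at most $2A$. ∎

The same argument gives a confidence set. For fixed $\gamma\in(0,1)$, collect the surfaces of all models with
$$\Delta_n(P)\le2\{\log(4|\mathcal G|/\gamma)/n\}^{1/2}.$$
For every $n$, this set contains the true surface with probability at least $1-\gamma$. By Theorem 4.5, the loss between any two of its members is $O((\log\log n/\log n)^\beta)$.

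## 5.2. The rate cannot be improved.

We use Le Cam's two point method with matching moments.

**Proof of Theorem 3.3.** Start with a smooth map $f_0$ that satisfies (B). By a change that is small in $C^1$, make it affine in an interior chart: $f_0(u)=y_0+Tu$ for $u\in(-1,1)^d$. Let $v$ be a unit normal to this flat piece. Take a density for $\lambda$ that is bounded above and below, and equals a constant $c_0$ in the chart coordinates.

Let $k$ be large, let $\delta=1/(8k)$, and let $I=\{\pm1,\pm3,\dots,\pm(2k-1)\}$. Lagrange interpolation gives weights $\gamma_i$ with $\sum_{i\in I}\gamma_i\pi(i)=\pi(0)$ for all polynomials $\pi$ of degree less than $2k$. The product formula for the weights and Wallis's inequality give
$$|\gamma_i|\le\gamma_1=2k\Big\{\frac{(2k-1)!!}{(2k)!!}\Big\}^2<\frac23 .$$

For an integer $i$, let $U_i$ be the cube of side $\delta$ centered at $(i\delta,0,\dots,0)$. Fix a smooth function $\zeta$ supported inside the centered unit cube, with $\zeta(0)=1$. A *bump* is the perturbation $\delta^\beta\zeta(u/\delta)v$, or a translate of it to another cube. Define two models.

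- The first has bumps on the cubes $U_{2i}$, $i\in I$, and the density above.
- The second has these bumps and one more on $U_0$. For $i\in I$, its density is $c_0(1-\gamma_i)$ on $U_{2i}$ and $c_0(1+\gamma_i)$ on $U_i$.

The perturbations are bounded in $C^\beta$ and tend to zero in $C^1$. So both models belong to $\mathcal P$ when $A$ is large. For large $k$, the point $y_0+\delta^\beta v$ of the second surface is at distance at least $\delta^\beta$ from the first.

Let $\nu_1$ and $\nu_0$ be the images of $c_0\,du$ on $U_0$, with and without the bump. Put $a=\delta T1_1$, and write $[x]$ for a unit mass at $x$. The two signal laws differ by
$$\nu_1*\Big([0]-\sum_I\gamma_i[2ia]\Big)-\nu_0*\Big([0]-\sum_I\gamma_i[ia]\Big).$$
Each measure in parentheses annihilates polynomials of degree less than $2k$, has total variation $O(k)$, and lies on a bounded segment.

A directional derivative of order $2k$ of the Gaussian density has $L^1$ norm at most $\sigma^{-2k}\sqrt{(2k)!}$. By Taylor's formula, the two laws of $X$ are therefore within $kC^{2k}/\sqrt{(2k)!}\le(C'/k)^k$ in total variation.

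Take $k=\lceil2\log n/\log\log n\rceil$. For large $n$ the two laws of the sample are then within $1/2$ in total variation. Any estimate thus has Hausdorff error at least $\delta^\beta/2$, with probability at least $1/4$, under one of the two models. ∎

# Chapter 6. Examples

**Example 6.1. Several laboratories.** Let $\Lambda$ be an interval. If $\rho+1$ of the calibration functions have derivative at least $1/A$, then (B) holds. In the one shape case this means 15 laboratories. Their relative precisions may be unknown, and the common scale and tails of their errors may vary with the specimen in any way allowed by (D).

With two laboratories, Theorem 3.4 applies. It covers the gold assay model of Hastie (1984, Example 6.1) under (A) and (D), provided one calibration function has derivative bounded away from zero and the errors are independent normals given the specimen. Their common variance may depend on the gold content.

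**Example 6.2. A polynomial factor model.** Let $f(\lambda)=(\lambda,\lambda^2,\dots,\lambda^p)$, where $\lambda$ has a density on $[0,1]$ and $p>2\rho$. Projection on a subspace of codimension at most $\rho$ gives more than $p/2$ linearly independent polynomials without constant term.

By the polynomial form of Lüroth's theorem, the field they generate is generated by a single polynomial $g$, and they are all polynomials in $g$. If $\deg g\ge2$ there could be at most $p/2$ of them. So $\lambda$ is a rational function of the projection, off a finite set. Theorem 3.1 applies, with arbitrary matrices $\Psi_k$.

**Example 6.3. The circle.** Let $\lambda$ be uniform on $[0,2\pi]$, and let $S$ be an independent random sign. Put
$$Y=(a_1\cos\lambda,\ \sin\lambda,\ 0,\dots,0),\qquad e=(Sa_2\cos\lambda,\ 0,\dots,0).$$
The errors have one diagonal component. Given $\sin\lambda$, the first coordinate of $X$ is $|\cos\lambda|(\pm a_1\pm a_2)$ with independent signs. The law of $X$ is therefore unchanged when $a_1$ and $a_2$ are exchanged. A circle cannot be distinguished from an ellipse, however large $p$ is. Some redundancy in the signal is necessary.

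# Chapter 7. Discussion and conclusions

## 7.1. Alternative techniques.

**7.1.1. A specified error law.** Tibshirani (1992) addressed the model bias by fitting a mixture likelihood. Fan and Truong (1993) found logarithmic rates for regression with known Gaussian errors in the covariate.

For manifolds in known Gaussian noise, Genovese et al. (2012) gave an upper bound close to $(\log n)^{-1/2}$ and a lower bound of order $1/\log n$. Their lower bound uses unbounded manifolds, so it does not conflict with Theorem 3.2. Fefferman et al. (2023) gave an algorithm for isotropic Gaussian noise of any size, for manifolds that satisfy an exposedness condition.

**7.1.2. Unknown errors that are independent of the signal.** The closest work is that of Capitao-Miniconi, Gassiat and Lehéricy (2023), which builds on Gassiat, Le Corff and Lehéricy (2022). They estimate a compact support at the rate $1/\log n$, up to powers of $\log\log n$. Their noise is independent of the signal and splits into two independent blocks. They need no symmetry, so neither their class nor ours contains the other.

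Schennach and Hu (2013) identify a regression function under independent classical errors. Delaigle and Hall (2016) use the fact that symmetric independent errors preserve the phase of a characteristic function. Our shifted spheres use a conditional version of that idea. These methods factor the characteristic function of $X$, which (2.1) does not allow.

**7.1.3. Errors that depend on the signal.** Hu and Schennach (2008) allow such errors, with conditionally independent measurements and the assumption that certain integral operators are injective. Here the injectivity we need is proved from the low dimension of the signal. Geometric methods, such as that of Puchkin and Spokoiny (2022), treat bounded errors that are small compared with the reach of the manifold. Our errors may be much larger than the curve.

## 7.2. Conclusions.

- If the errors have $r$ components, $p>\rho$, and the signal is compact, low dimensional and redundant as in Theorem 3.1, then signal and error are jointly identified. No replicates, moments or independence are needed.
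- Under (A) to (D), the generating surface is estimated at the rate $(\log\log n/\log n)^\beta$ away from its boundary. For surfaces without boundary and large $A$, this is also the best rate for known Gaussian errors.
- The estimate is a minimum distance procedure. We have not given an efficient way to compute it.
- The values of $\rho$ are not claimed to be sharp. For non-diagonal matrices we have proved identification but no rate. Scatter matrices that vary freely with $\lambda$, outside any space of small dimension, remain open.
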